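# How Many Divergences Does the Fairness-Accuracy Tradeoff under Equalized Odds Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Tandon bounded the accuracy of every classifier satisfying equalized odds by a formula in two total variation distances. We determine how far such a bound can be improved when it may use any $k$ divergences between the conditional feature distributions, combined by any formula. For exact equalized odds and classifiers that do not observe the group, no finite $k$ helps in the worst case: the trivial bound "accuracy is at most one" is minimax optimal. For two groups and a small fixed positive fairness budget, the least possible worst-case slack has order exactly $k^{-3/4}$. If the classifier observes the group, the order is exactly $k^{-3/2}$, even at zero budget. For $m\ge3$ unobserved groups and a small positive budget, it is $k^{-1/(2m-3)}$ up to a logarithmic factor. All lower bounds come from pairs of finite distributions on which the chosen divergences agree exactly.

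## I. Introduction

Classifiers used in lending, hiring and bail decisions are often required to treat demographic groups alike. A standard requirement is equalized odds (EO) [2], which asks that true and false positive rates agree across groups, possibly up to a budget $\epsilon$. Before training such a classifier, one would like to know how much accuracy the requirement leaves available.

Zhong and Tandon [1] address this question in the style of Le Cam. Let $\alpha=\mathbb P(Y=1)$, and let $P_y^z$ be the law of the features given label $y$ and group $z$. For two groups, they show that every classifier within the budget has accuracy at most

$$
\max(\alpha,1-\alpha)+\min_z\Big\{\min(\alpha,1-\alpha)\,d_{TV}(P_1^z,P_0^z)+\mathbb P(Z\ne z)\,\epsilon\Big\}.\tag{1}
$$

The appeal of (1) is that two numbers, estimated once, bound the entire tradeoff curve. The estimator used in [1] applies to any $f$-divergence, so it is natural to try to tighten (1) with Hellinger distances, divergences across groups, or divergences designed for the purpose. We ask how much any such refinement can achieve.

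*Overview of related work on tradeoffs and divergence bounds:* When the full distribution is known, optimal fair classifiers can be described by Lagrangian duality [3]–[5] or by comparison of experiments [6]. Sharma et al. [7] estimate the tradeoffs for demographic parity and equal opportunity from soft labels. Pinzón et al. [8] show that equal opportunity can force trivial accuracy. The closest precedent for our first theorem is an example of van Rooyen [9]: two experiments look alike to the unconstrained Bayes risk, but EO makes one of them useless. That example defeats one particular statistic, whereas we defeat every finite list of divergences.

Sharp inequalities among prescribed $f$-divergences are studied in [10], [11], and the resulting bounds on ROC curves in [12]. In our problem the list of divergences is itself optimized. Smola and Smola [13] show that finite checklists of fairness criteria cannot certify fairness, and they measure what is missed by a Kolmogorov width. Their object is the undetected difference between groups, while ours is the best accuracy under a fixed criterion.

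***Main Contributions.*** Theorem 1 shows that any finite list of divergences takes identical values on two distributions with opposite behavior under exact EO. One admits a nearly perfect fair classifier, and the other admits nothing noticeably better than a constant. Theorem 2 gives the optimal worst-case slack of a $k$-divergence bound when the budget is positive or the group is observed. For two groups, the setting of [1], its upper and lower bounds match in $k$ up to constants. We know of no earlier rates for this problem.

The main step in Theorem 2 turns any valid accuracy bound into a low-dimensional approximation of all ridge functions. Relating information to widths in this way is a theme of optimal recovery [14]. The width estimates we then need use established methods [15]–[18]. We prove them for completeness and do not count them as contributions.

## II. Preliminaries and Problem Statement

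Let $X$ be the features, $Y\in\{0,1\}$ the label and $Z\in\{1,\dots,m\}$ the group, with $m\ge2$. The probabilities $p_{yz}=\mathbb P(Y=y,Z=z)>0$ are fixed and known. An *instance* is a family $P=(P_y^z)$ of $2m$ distributions on a common feature space.

*Notation:* Vectors in $\mathbb R^{2m}$ are indexed by $(y,z)$. We write $v^z=(v_{1z},v_{0z})$, and $\mathbf 1$ for an all-ones vector.

- $\epsilon_0=\min_{y,z}\mathbb P(Y=y\mid Z=z)$.
- $c_{1z}=p_{1z}$ and $c_{0z}=-p_{0z}$, so that $\|c\|_1=1$.
- $\mu=\sum_{y,z}P_y^z$, which has mass $2m$. The vector $u(x)$ of densities $dP_y^z/d\mu$ lies in the probability simplex $S$.
- $\mathcal O=(0,\infty)^{2m}$. A *finite instance* is a finite list of vectors in $\mathcal O$ with sum $\mathbf 1$. Each vector, called a *letter*, lists the $2m$ probabilities of one feature value.
- $\Lambda=\{\lambda:\sum_z\lambda_{yz}=0\text{ for }y=0,1\}$, a space of dimension $2m-2$.

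**Definition 1 (Optimal Fair Accuracy).** A classifier specifies the probability of predicting $1$. It is *blind* if it has the form $f(x)$, as in [1], and *aware* if it has the form $f(x,z)$. Its rate vector has entries $r_{yz}=\mathbb E[f\mid Y=y,Z=z]$, and

$$
\mathrm{Acc}(r)=1-\alpha+\langle c,r\rangle,\qquad \Delta(r)=\max_{y,z,z'}|r_{yz}-r_{yz'}|.
$$

We write $\mathrm{Acc}^*(P,\epsilon)$ for the supremum of the accuracy subject to $\Delta(r)\le\epsilon$, in the model under discussion.

For $\lambda\in\Lambda$, the positive and negative entries with a given $y$ have equal total mass. Hence

$$
\Delta(r)=\max\{\langle\lambda,r\rangle:\lambda\in\Lambda,\ \|\lambda\|_1=2\}.\tag{2}
$$

**Definition 2 (Divergence [19]).** Let $\varphi:[0,\infty)^{2m}\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, positively homogeneous, and finite on $\mathcal O$. The divergence with generator $\varphi$ is $D_\varphi(P)=\int\varphi(u)\,d\mu$.

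On a finite instance, $D_\varphi$ is the sum of $\varphi$ over the letters. The definition covers every $f$-divergence between two fixed mixtures of the $P_y^z$. It also covers joint quantities such as $I(X;Z\mid Y)$.

**Problem Statement.** We seek the best bound that can be built from $k$ such numbers.

**Definition 3 (Slack).** A *$k$-divergence bound* consists of divergences $D_1,\dots,D_k$ and an arbitrary function $\mathcal B$ such that $\mathcal B(D_1(P),\dots,D_k(P))\ge\mathrm{Acc}^*(P,\epsilon)$ for every instance $P$. The divergences and $\mathcal B$ may depend on $p$ and $\epsilon$. The *slack* of the bound is

$$
\sup_P\big[\mathcal B(D_1(P),\dots,D_k(P))-\mathrm{Acc}^*(P,\epsilon)\big].
$$

The infimum of the slack over all such bounds is $G_k^{\rm blind}(\epsilon)$ or $G_k^{\rm aware}(\epsilon)$.

For example, (1) is a 2-divergence bound. Constant classifiers are fair, so $\mathcal B\equiv1$ has slack at most $\min(\alpha,1-\alpha)$. If $D_1,\dots,D_k$ agree on two instances $P^+$ and $P^-$, then every bound built from them satisfies

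$$
\text{slack}\ \ge\ \mathrm{Acc}^*(P^+,\epsilon)-\mathrm{Acc}^*(P^-,\epsilon).\tag{3}
$$

Our lower bounds use only finite instances. Replacing the letters by disjoint intervals with uniform densities preserves all divergences and makes randomization unnecessary. The lower bounds therefore also apply to deterministic classifiers and features with densities, as in [1].

## III. Main Results and Discussion

We begin with exact EO in the blind model, and then turn to the settings in which additional divergences do help. Given generators $\varphi_1,\dots,\varphi_k$, we use the positively homogeneous map

$$
\Phi(v)=(v,\varphi_1(v),\dots,\varphi_k(v))\in\mathbb R^{2m+k},\qquad v\in\mathcal O.
$$

**Theorem 1 (No Finite List Suffices for Exact EO).** *Consider blind classifiers. For any divergences $D_1,\dots,D_k$ and any $\eta\in(0,1/2)$, there are finite instances $P^+,P^-$ and a budget $\epsilon_1>0$ such that $D_i(P^+)=D_i(P^-)$ for all $i$, while*

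$$
\mathrm{Acc}^*(P^+,0)\ge1-\eta,\qquad \mathrm{Acc}^*(P^-,\epsilon_1)\le\max(\alpha,1-\alpha)+\eta .
$$

*Consequently, $G_k^{\rm blind}(0)=\min(\alpha,1-\alpha)$ for every $k$.*

The idea is that a divergence barely notices when two similar letters are merged. A fair classifier, however, may need exactly that distinction to cancel a small disparity elsewhere. The construction uses the fact that EO imposes at least two constraints, so that some combination of them vanishes on any given letter.

*Proof.* Choose $v_1,\dots,v_n\in\mathcal O$ such that the $\Phi(v_j)$ form a basis of the span of $\Phi(\mathcal O)$. Finite convex functions are differentiable almost everywhere, so $\Phi$ is differentiable at some $u_0\in\mathcal O$. By homogeneity we may assume $\|u_0\|_\infty\le\eta/8$. Since $\dim\Lambda\ge2$, there is $\lambda\in\Lambda$ with $\|\lambda\|_1=2$ and $\langle\lambda,u_0\rangle=0$. Fix $h$ with $\langle\lambda,h\rangle=1$.

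As $t\downarrow0$, differentiability gives

$$
\Phi(u_0+th)+\Phi(u_0-th)-\Phi(2u_0)=\sum_j\theta_j\Phi(v_j),\qquad \theta_j=o(t).
$$

Form two lists:

- $\mathcal L^+$ contains $u_0+th$, $u_0-th$, and the vectors $|\theta_j|v_j$ with $\theta_j<0$.
- $\mathcal L^-$ contains $2u_0$ and the vectors $\theta_jv_j$ with $\theta_j>0$.

The sums of $\Phi$ over the two lists are equal. In particular, both lists have the same vector sum $\sigma=2u_0+o(t)$. Put $r_{1z}=1-\eta$ and $r_{0z}=\eta$ for all $z$, and define

$$
A=r-(u_0+th),\qquad B=\mathbf 1-\sigma-A .
$$

For small $t$, all these vectors lie in $\mathcal O$. Let $P^\pm$ consist of $A$, $B$ and $\mathcal L^\pm$. These are finite instances with identical divergences.

On $P^+$, accept exactly the letters $A$ and $u_0+th$. The rate vector is $r$, so this classifier satisfies exact EO and has accuracy $1-\eta$.

On $P^-$, the identities $\langle\lambda,r\rangle=\langle\lambda,\mathbf 1\rangle=\langle\lambda,u_0\rangle=0$ give

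$$
\langle\lambda,A\rangle=-t,\qquad \langle\lambda,B\rangle=t+o(t),\qquad \sum_{v\in\mathcal L^-}|\langle\lambda,v\rangle|=o(t).
$$

Thus a blind classifier $f$ with rate vector $r'$ has $\langle\lambda,r'\rangle=t(f(B)-f(A))+o(t)$, uniformly in $f$. If $\Delta(r')\le t^2$, then (2) forces $|f(B)-f(A)|=o(1)$. For small $t$ it follows that

$$
\|r'-f(A)\mathbf 1\|_\infty\le|f(B)-f(A)|+\|\sigma\|_\infty\le\eta .
$$

The accuracy of $f$ is therefore within $\eta$ of that of a constant classifier. Take $\epsilon_1=t^2$. The last assertion follows from (3) by letting $\eta\to0$. ∎

Our second result gives the rates in the remaining settings.

**Theorem 2 (Optimal Slack with $k$ Divergences).** *Fix $\bar\epsilon\in(0,\epsilon_0)$. There are constants $\gamma=\gamma(p,\bar\epsilon)>0$ and $C=C(m)$ such that the following hold for every $k\ge1$.*

*(a) For $m\ge2$ and $0\le\epsilon\le\bar\epsilon$,*

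$$
\gamma k^{-3/2}\le G_k^{\rm aware}(\epsilon)\le Ck^{-3/2}.
$$

*(b) For $m=2$ and $0<\epsilon\le\bar\epsilon$,*

$$
\gamma k^{-3/4}\le G_k^{\rm blind}(\epsilon)\le \frac C\epsilon\,k^{-3/4}.
$$

*(c) For $m\ge3$ and $0<\epsilon\le\bar\epsilon$,*

$$
\gamma k^{-1/(2m-3)}\le G_k^{\rm blind}(\epsilon)\le\frac C\epsilon\Big(\frac{\log 2k}{k}\Big)^{1/(2m-3)}.
$$

*In each case, a single list of divergences achieves the upper bound for all the budgets at once.*

**Remark 1.** For fixed $p$ and $\epsilon<\epsilon_0$, the number of divergences needed to guarantee slack $\delta\to0$ is as follows.

| Classifier | $\epsilon=0$ | $\epsilon>0$ |
|---|---|---|
| Aware | $\Theta(\delta^{-2/3})$ | $\Theta(\delta^{-2/3})$ |
| Blind, two groups | no finite number | $\Theta(\delta^{-4/3})$ |
| Blind, $m\ge3$ groups | no finite number | $\delta^{-(2m-3)}$, up to a factor $O(\log\frac1\delta)$ |

**Remark 2.** In (a), ordinary $f$-divergences between $P_1^z$ and $P_0^z$ achieve the optimal rate. Total variation distances cannot, even with arbitrary weights and mixtures. We show after Lemma 2 that any $k$ of them leave slack $\Omega(1/k)$.

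**Remark 3.** The theorems concern divergences chosen before the instance is seen, as in (1). They do not prevent computing the tradeoff from a known distribution. Indeed, Lemma 1 expresses its exact value through one divergence that depends on the instance.

We prove Theorem 2 through four lemmas, in which the constants $\gamma$ and $C$ may change from line to line. Define

$$
K(w,v)=\langle w,v\rangle_+\ \ \text{(blind)},\qquad K(w,v)=\sum_z\langle w^z,v^z\rangle_+\ \ \text{(aware)},
$$

$$
F_P(\lambda)=1-\alpha+\int K(c-\lambda,u)\,d\mu+\frac\epsilon2\|\lambda\|_1 .
$$

The first lemma is the usual Lagrangian duality [3], [4], with explicit bounds on the multipliers.

**Lemma 1.** *For every $\lambda\in\Lambda$, $\mathrm{Acc}^*(P,\epsilon)\le F_P(\lambda)$. Moreover,*

$$
\mathrm{Acc}^*(P,\epsilon)=\min\{F_P(\lambda):\lambda\in\Lambda,\ \|\lambda\|_1\le2L\},
$$

*where $L=1$ in the aware model, and $L=1/\epsilon$ in the blind model with $\epsilon>0$.*

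*Proof.* The attainable rate vectors form a convex set. Optimizing the decision pointwise gives $\sup_r\langle w,r\rangle=\int K(w,u)\,d\mu$. Together with (2), this proves the first assertion. By the minimax theorem and (2), the displayed minimum equals

$$
\sup_r\big[\mathrm{Acc}(r)-L(\Delta(r)-\epsilon)_+\big].
$$

It remains to show that a classifier with disparity $\Delta>\epsilon$ can be brought within the budget at an accuracy cost of at most $L(\Delta-\epsilon)$.

In the blind model, multiply $f$ by $\epsilon/\Delta$. The cost is at most $1-\epsilon/\Delta\le(\Delta-\epsilon)/\epsilon$.

In the aware model, write $(s_z,t_z)=(r_{0z},r_{1z})$, $s=\max_zs_z$ and $t=\min_zt_z$. Set

$$
s_z'=\max(s_z,s-\epsilon),\qquad t_z'=\min(t_z,t+\epsilon).
$$

These pairs lie in the box $[s-\epsilon,s]\times[t,t+\epsilon]$, and no coordinate has moved by more than $\Delta-\epsilon$. So it suffices to find a classifier within the budget whose false positive rates are at most $s_z'$ and whose true positive rates are at least $t_z'$.

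If $s-\epsilon>t+\epsilon$, the constant classifier $s-\epsilon$ does this. Otherwise we treat each group separately and stay inside the box.

- If $t_z'<s_z'$, use the constant $q=\max(t_z',s-\epsilon)$ on group $z$. Then $t_z'\le q\le s_z'$, and $(q,q)$ lies in the box.
- If $s_z'\le t_z'$, then $s_z\le s_z'\le t_z'\le t_z$. Replace $f(\cdot,z)$ by $s_z'+\frac{t_z'-s_z'}{t_z-s_z}(f(\cdot,z)-s_z)$, or leave it unchanged if $s_z=t_z$. The result takes values in $[0,1]$ and has rates $(s_z',t_z')$. ∎

***Lower Bounds on the Slack.*** Put $d=1$ in the aware model and $d=2m-2$ in the blind model. For $x\in[0,1]^d$ and $s=(s_2,\dots,s_d)\in[0,1]^{d-1}$, define

$$
\ell_s(x)=x_1+\sum_{i\ge2}s_ix_i,\qquad R_{s,b}(x)=(\ell_s(x)-b)_+ .
$$

Call a linear space $V$ of bounded measurable functions on $[0,1]^d$ *$e$-accurate* if every $R_{s,b}$ with $b\in[0,d]$ is within uniform distance $e$ of some element of $V$.

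**Lemma 2.** *Let $0\le\epsilon\le\bar\epsilon$. If some $k$-divergence bound has slack less than $\delta$, then there is a $C\delta$-accurate space of dimension at most $k+2m$, where $C=C(p,\bar\epsilon)$.*

*Proof. Step 1: a rate vector with all constraints active.* Let $\tau=(\epsilon_0-\bar\epsilon)/2$, and set

$$
r_{0z}=1-r_{1z}=\begin{cases}\tau+\epsilon,&z=1,\\ \tau,&z\ge2.\end{cases}
$$

Then $\Delta(r)=\epsilon$, and all entries of $r$ and $\mathbf 1-r$ are at least $\tau$. With $p_z=p_{0z}+p_{1z}$, we also have

$$
\langle c^z,r^z\rangle=p_{1z}-p_zr_{0z}\ge p_z\tau,\qquad \langle c^z,\mathbf 1-r^z\rangle=p_zr_{0z}-p_{0z}\le-p_z\tau .
$$

Let $U$ be the set of $\lambda\in\Lambda$ such that $\|\lambda\|_1<\frac\tau2\min_{y,z} p_{yz}$ and $\lambda_{1z}>0>\lambda_{0z}$ for all $z\ge2$. It is a nonempty open subset of $\Lambda$. For $\lambda\in U$,

$$
\langle\lambda,r\rangle=\epsilon(\lambda_{01}-\lambda_{11})=\frac\epsilon2\|\lambda\|_1.\tag{4}
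$$

Write $w=c-\lambda$. The two inequalities above hold for $w$ with $\tau/2$ in place of $\tau$. Hence there is $\kappa=\kappa(p,\bar\epsilon)>0$ such that, for all $\lambda\in U$ and all $a\ge0$ with $\|a\|_1\le\kappa$, the vectors $r-a$ and $\mathbf 1-r-a$ lie in $\mathcal O$ and, in either model,

$$
K(w,r-a)=\langle w,r-a\rangle,\qquad K(w,\mathbf 1-r-a)=0.\tag{5}
$$

*Step 2: each linear relation yields a pair of instances.* We claim that for all $\lambda\in U$ and all finite families $v_j\in\mathcal O$, $\theta_j\in\mathbb R$,

$$
\sum_j\theta_j\Phi(v_j)=0\quad\Longrightarrow\quad\Big|\sum_j\theta_jK(w,v_j)\Big|\le\frac\delta\kappa\sum_j|\theta_j|\,\|v_j\|_1.\tag{6}
$$

Rescale so that $\sum_j|\theta_j|\|v_j\|_1=\kappa$. Let $\mathcal L^+$ list the vectors $\theta_jv_j$ with $\theta_j>0$, and let $\mathcal L^-$ list the vectors $|\theta_j|v_j$ with $\theta_j<0$. Both lists have the same sum $\sigma$.

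On $\mathcal L^+$, choose the decisions that attain $K(w,\cdot)$, and let $a$ be their contribution to the rate vector. Then $0\le a\le\sigma$ and $\langle w,a\rangle=\sum_{v\in\mathcal L^+}K(w,v)$. Complete both lists with the same two letters

$$
A=r-a,\qquad B=\mathbf 1-r-(\sigma-a).
$$

This gives finite instances $P^\pm$ with identical divergences.

On $P^+$, keep the chosen decisions, accept $A$ and reject $B$. The rate vector is $r$, so $\mathrm{Acc}^*(P^+,\epsilon)\ge\mathrm{Acc}(r)$. On $P^-$, Lemma 1 together with (4) and (5) gives

$$
\begin{aligned}
\mathrm{Acc}^*(P^-,\epsilon)&\le1-\alpha+\langle w,r-a\rangle+\sum_{v\in\mathcal L^-}K(w,v)+\langle\lambda,r\rangle\\
&=\mathrm{Acc}(r)-\sum_j\theta_jK(w,v_j).
\end{aligned}
$$

By (3), the last sum is at most $\delta$. Applying the same argument to $-\theta$ proves (6).

*Step 3: a low-rank approximation.* Give the finitely supported functions $\theta:\mathcal O\to\mathbb R$ the norm $\sum_v|\theta_v|\|v\|_1$. By (6), the functional $\theta\mapsto\sum_v\theta_vK(w,v)$ has norm at most $\delta/\kappa$ on the kernel of the map $\theta\mapsto\sum_v\theta_v\Phi(v)$. Extend this restriction by the Hahn–Banach theorem. The original functional minus the extension vanishes on the kernel, so it factors through that map. We obtain $g(\lambda)\in\mathbb R^{2m+k}$ with

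$$
|K(c-\lambda,v)-\langle g(\lambda),\Phi(v)\rangle|\le\frac\delta\kappa\|v\|_1\qquad\text{for all }v\in\mathcal O.\tag{7}
$$

Since $|K(w,v)-K(w',v)|\le\|w-w'\|_\infty\|v\|_1$, we may make $g$ constant on the cells of a fine finite Borel partition of $U$, at the cost of doubling the error.

*Step 4: realizing the ridge functions.* Choose an injective affine map $x\mapsto\lambda(x)$ from $[0,1]^d$ into $U$, and let $V$ be spanned by the coordinates of $g(\lambda(x))$. By (7), it suffices to write each $R_{s,b}$ as $K(c-\lambda(x),v)$ with $v\in\mathcal O$ and $\|v\|_1\le C$.

In the blind model, $c\notin\Lambda$, so the linear map sending $v\in\mathbb R^{2m}$ to the function $x\mapsto\langle c-\lambda(x),v\rangle$ is onto the affine functions. Thus every $\ell_s-b$ has a preimage of bounded norm. The vector with entries $1-\alpha$ for $y=1$ and $\alpha$ for $y=0$ is strictly positive and lies in the kernel of this map. Adding a bounded multiple of it moves the preimage into $\mathcal O$.

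In the aware model, choose $\lambda(x)$ so that only $\lambda_{11}$ and $\lambda_{12}$ vary, and so that $w_{11}=\beta_0+\beta_1x$ with $\beta_0,\beta_1>0$. The coordinate $w_{01}$ is then a negative constant. Define $v(b)$ by

$$
v^1=\Big(1,\frac{\beta_0+\beta_1b}{|w_{01}|}\Big),\qquad v^z=\mathbf 1-r^z\quad(z\ge2).
$$

Then $K(c-\lambda(x),v(b))=\beta_1(x-b)_+$, so $v(b)/\beta_1$ is the required vector. ∎

This also proves the claim about total variation in Remark 2. Suppose every generator has the form $|\langle w_i,v\rangle|$. Then $\Phi(v(b))$ is affine in $b$ on some subinterval of $[0,1]$ of length at least $1/(k+1)$. Apply (6) with coefficients $1,-2,1$ at its left end, midpoint and right end, taking $x$ to be the midpoint. This gives $\delta\ge\gamma/k$.

The first estimate of the next lemma has the order of the $L^2$ width bound of Siegel and Xu [17]. The second adapts the trace-norm method for approximate rank [18].

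**Lemma 3.** *If $e>0$ and $V$ is $e$-accurate with dimension at most $n$, where $n\ge1$, then $e\ge\gamma n^{-3/(2d)}$. If $d\ge2$, then also $e\ge\gamma n^{-1/(d-1)}$. Here $\gamma=\gamma(d)>0$.*

*Proof.* Add the affine functions to $V$, which changes $n$ by at most a factor depending on $d$. Now $R_{s,b}$ is within $e$ of $V$ for every real $b$. Let $(g_i)$ be an orthonormal basis of $V$ in $L^2([0,1]^d)$, extended by zero to $\mathbb R^d$.

*First estimate.* Let $Q$ be the orthogonal projection onto $V^\perp$ in complex $L^2([0,1]^d)$, and let $E_\xi(x)=\exp(2\pi \mathrm i\,\xi\cdot x)$. Taylor's formula with integral remainder gives

$$
QE_{\omega(1,s)}=-4\pi^2\omega^2\int_0^d(QR_{s,b})\exp(2\pi \mathrm i\,\omega b)\,db .
$$

By Plancherel's theorem in $b$,

$$
\int_{\mathbb R}\|QE_{\omega(1,s)}\|_2^2\,\omega^{-4}\,d\omega\le16\pi^4d\,e^2.
$$

Let $T=\{\omega(1,s):0\le\omega\le\Omega,\ s\in[0,1]^{d-1}\}$. Its volume element is $\omega^{d-1}d\omega\,ds$ and its volume is $\Omega^d/d$. Hence $\int_T\|QE_\xi\|_2^2\,d\xi\le C\Omega^{d+3}e^2$. On the other hand,

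$$
\int_{\mathbb R^d}\|(I-Q)E_\xi\|_2^2\,d\xi=\sum_i\|\hat g_i\|_2^2\le n .
$$

Since $\|E_\xi\|_2=1$, we get $\Omega^d/d\le n+C\Omega^{d+3}e^2$. Choosing $\Omega^d=2dn$ proves the first estimate.

*Second estimate.* Let $H(t)=(1-|t|)_+$. Fix a real even Schwartz function $\psi$ such that $\hat\psi$ is supported in $\{1\le|\omega|\le2\}$ and $\int H\psi=1$. This is possible because $\hat H>0$ on $(1,2)$. Note that $\|\psi\|_1\ge1$. Put $h=10e\|\psi\|_1$. We may assume $h\le1$, since otherwise there is nothing to prove.

The function

$$
H\big((\ell_s-b)/h\big)=(R_{s,b-h}-2R_{s,b}+R_{s,b+h})/h
$$

is within $4e/h$ of $V$, and it vanishes for $b\notin[-1,d+1]$. Choose approximants $M_{s,b}\in V$ with uniform error at most $5e/h$, piecewise constant in $(s,b)$ and zero for $b\notin[-1,d+1]$. Then $|M_{s,b}|\le3/2$. With $\Psi_{s,b}=\psi((\ell_s-b)/h)$, integrating first over $b\in\mathbb R$ gives

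$$
\iint\langle M_{s,b},\Psi_{s,b}\rangle\,db\,ds\ge h-5e\|\psi\|_1=h/2.\tag{8}
$$

The Fourier transform of $b\mapsto\langle g_i,\Psi_{s,b}\rangle$ is $h\hat\psi(h\omega)\hat g_i(\omega(1,s))$. Since $|\hat\psi(h\omega)|^2\le C|h\omega|^{d-1}$,

$$
\iint|\langle g_i,\Psi_{s,b}\rangle|^2\,db\,ds\le Ch^{d+1}\iint|\hat g_i(\omega(1,s))|^2|\omega|^{d-1}\,d\omega\,ds\le Ch^{d+1}.
$$

Expand $M_{s,b}$ in the basis $(g_i)$ and apply the Cauchy–Schwarz inequality to (8). This yields $h^2\le Cnh^{d+1}$, which is the second estimate. ∎

Lemmas 2 and 3 give the lower bounds in Theorem 2. Use the first estimate with $d=1$ for (a) and with $d=2$ for (b). Use the second with $d=2m-2$ for (c).

***Construction of Matching Bounds.*** Put

$$
\rho_d(n)=n^{-3/(2d)}\quad(d=1,2),\qquad \rho_d(n)=\Big(\frac{\log2n}{n}\Big)^{1/(d-1)}\quad(d\ge4).
$$

We use the following theorem of Garnaev and Gluskin [16], which sharpens a theorem of Kashin [15]. There is an absolute constant $C$ such that, for all $1\le n\le N$, some subspace $E\subset\mathbb R^N$ of dimension at most $n$ satisfies

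$$
\min_{v'\in E}\|v-v'\|_\infty\le C\|v\|_2\sqrt{\frac{\log(1+N/n)}n}\qquad\text{for all }v\in\mathbb R^N.\tag{9}
$$

We apply it one scale at a time, as in the classical treatment of Sobolev classes [15].

**Lemma 4.** *Let $d\in\{1,2\}$ or $d\ge4$. For every $n\ge1$, some space of dimension at most $n$ approximates every function $g(x)=(a\cdot x+b)_+$ with $\|a\|_1+|b|\le1$ to within $C(d)\rho_d(n)$, uniformly on $[-1,1]^d$.*

*Proof.* Let $I_j$ be piecewise multilinear interpolation on the grid of mesh $2^{-j}$, which has $N_j=(2^{j+1}+1)^d$ nodes. Then $\|g-I_jg\|_\infty\le2^{-j}$.

The difference $g_j=I_jg-I_{j-1}g$ is piecewise multilinear on that grid, with nodal values of size at most $2^{1-j}$. It vanishes on every cell of the coarser grid on which $g$ is affine. A hyperplane meets $O(2^{j(d-1)})$ cells, so the vector of nodal values has Euclidean norm at most $C2^{j(d-3)/2}$. The uniform norm of a piecewise multilinear function is its largest absolute nodal value. By (9), a fixed space of dimension $n_j\le N_j$ therefore approximates every $g_j$ to within

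$$
C\,2^{j(d-3)/2}\sqrt{\log(1+N_j/n_j)/n_j}.\tag{10}
$$

When $n_j=N_j$, there is no error.

For $d\le2$, represent $I_Jg$ exactly. At level $j=J+i$, for $1\le i\le J$, take $n_j=\lceil2^{Jd}/i^2\rceil$. The total dimension is $O(2^{Jd})$, and by (10) the error is at most

$$
2^{-2J}+C2^{-3J/2}\sum_{i\ge1}i^{3/2}2^{-i/2}=O(2^{-3J/2}).
$$

For $d\ge4$, represent $I_0g$ exactly. At level $j=J+1-i$, for $1\le i\le J$, take $n_j=\min(N_j,\lceil J2^{J(d-1)}/i^2\rceil)$. The total dimension is $O(J2^{J(d-1)})$, and the error is at most

$$
2^{-J}+C2^{-J}\sum_{i\ge1}i\,2^{-i/2}=O(2^{-J}).
$$

In each case, take the largest $J$ allowed by the dimension $n$. For bounded $n$, the zero space suffices. ∎

*Proof of the upper bounds in Theorem 2.* Consider first the blind model. Identify $W=\operatorname{span}(c)+\Lambda$ with $\mathbb R^{d+1}$ through an orthonormal basis. Apply Lemma 4 on each of the $2(d+1)$ facets of the cube $[-1,1]^{d+1}$, assigning each boundary point to one facet, and extend homogeneously. We obtain functions $g_1,\dots,g_n$ on $W$ and coefficients $a_i(u)$ such that

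$$
\Big|\langle w,u\rangle_+-\sum_{i=1}^na_i(u)g_i(w)\Big|\le C\rho_d(n)\|w\|_1\qquad(w\in W,\ u\in S).\tag{11}
$$

Next we turn the $a_i$ into divergences. Cover $S$ by finitely many open $\ell_\infty$ balls of radius $\rho_d(n)$ with centers $u_l\in S$, and take a subordinate smooth partition of unity $(\chi_l)$. Replacing $a_i(u)$ by $\sum_l\chi_l(u)a_i(u_l)$ makes it smooth and preserves (11) with a larger $C$.

For large $M$, the functions $\|u\|_2^2$ and $a_i(u)+M\|u\|_2^2$ are all convex on $S$. Their homogeneous extensions are continuous convex generators. The resulting $n+1$ divergences do not depend on $\epsilon$, and they determine

$$
\hat F_P(\lambda)=1-\alpha+\sum_ig_i(c-\lambda)\int a_i(u)\,d\mu+\frac\epsilon2\|\lambda\|_1 .
$$

By (11), $|\hat F_P(\lambda)-F_P(\lambda)|\le\delta$ whenever $\|\lambda\|_1\le2L$, where $\delta=2mC\rho_d(n)(1+2L)$. Define

$$
\mathcal B=\delta+\inf\{\hat F_P(\lambda):\lambda\in\Lambda,\ \|\lambda\|_1\le2L\}.
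$$

Lemma 1 gives $\mathrm{Acc}^*(P,\epsilon)\le\mathcal B\le\mathrm{Acc}^*(P,\epsilon)+2\delta$. With $L=1/\epsilon$ and $n=k-1$, this proves (b) and (c).

In the aware model, carry out the same construction with $W=\mathbb R^2$, $d=1$ and the simplex in $\mathbb R^2$. By homogeneity, it applies to each term $\langle w^z,u^z\rangle_+$ of $K$. This uses $m(n+1)$ divergences, each of which is an $f$-divergence between $P_1^z$ and $P_0^z$ up to an additive constant. Since $L=1$, the slack is $O(n^{-3/2})$, which proves (a). In all cases, bounded values of $k$ are covered by $\mathcal B\equiv1$. ∎

## IV. A Worked Example

For total variation, the mechanism of Theorem 1 can be checked by hand, and zero probabilities cause no difficulty. Take two groups, $p_{yz}=1/4$ and $0<t<1/2$. Let $P^+$ be the following instance.

| Letter | $P_1^1$ | $P_1^2$ | $P_0^1$ | $P_0^2$ |
|---|---|---|---|---|
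| $A$ | $1-2t$ | $1-t$ | $0$ | $0$ |
| $C_1$ | $t$ | $0$ | $0$ | $0$ |
| $C_2$ | $t$ | $t$ | $t$ | $0$ |
| $B$ | $0$ | $0$ | $1-t$ | $1$ |

Obtain $P^-$ by merging $C_1$ and $C_2$ into one letter $C$. Both merged rows are nonincreasing. The merge therefore preserves all six pairwise total variation distances, as well as the distance between the pooled class distributions. The distances within the groups are $1-t$ and $1$, so (1) equals $1-t/2+\epsilon/2$ on both instances.

On $P^+$, accepting $A$ and $C_1$ satisfies exact EO and has accuracy $1-t/2$. Thus (1) is attained at $\epsilon=0$.

On $P^-$, the two EO gaps of a blind classifier are $t|f(A)-f(C)|$ and $t|f(C)-f(B)|$. Its accuracy is

$$
\frac12+\frac{2-3t}4\big(f(A)-f(C)\big)+\frac{2-t}4\big(f(C)-f(B)\big).
$$

Hence $\mathrm{Acc}^*(P^-,\epsilon)=\frac12+(1-t)\epsilon/t$ for $\epsilon\le t/2$. With $t=0.02$ and $\epsilon=0$, the same seven distances are consistent with an optimal fair accuracy of 99% and with one of 50%.

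## V. Conclusion

We determined the worst-case precision of accuracy bounds under equalized odds that are built from finitely many divergences. For blind classifiers and exact EO, no such bound has smaller worst-case slack than the trivial one. For two groups and a fixed budget in $(0,\epsilon_0)$, the optimal slack is $\Theta(k^{-3/4})$. Access to the group improves this to $\Theta(k^{-3/2})$ and removes the obstruction at zero budget.

Three questions remain open.

- For $m\ge3$, our blind upper and lower bounds differ by a logarithmic factor.
- Theorem 1 shows that every fixed list of divergences fails as $\epsilon\to0$, but we have not determined the best dependence on $\epsilon$ for lists tuned to the budget.
- Our optimal divergences rely on the existence statement (9). Explicit choices that can be estimated stably from samples would be needed to use the bounds on data.
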